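# Gaussian width and the smoothed complexity of a class of inverse mixed quasi-variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cost of solving inverse mixed quasi-variational inequalities (IMQVI) in Hilbert spaces without assuming that the generalized $f$-projection is Lipschitz in the state. We assume that the operators form a surjective, Lipschitz, $\mu$-strongly monotone couple, that the constraint and the mixed term are jointly convex in the variable and a parameter $m(x)+a\in R^d$, and that the multipliers lie inside a known convex body $D$. The Lipschitz constant $k$ of $m$ is arbitrary. If the shift $a$ is Gaussian with covariance $\sigma^2I$, then with high probability a deterministic algorithm stops after $\exp(O(k^2w(D)/\mu\sigma))\operatorname{polylog}(1/\varepsilon)$ strongly monotone subproblems, where $w(D)$ is the Gaussian width. Provided the multiplier bound holds near $a$, the output is an exact solution for a shift within $\varepsilon$ of $a$. The dimension enters only through $w(D)$. A lower bound for general convex bodies, at an accuracy of polynomially many digits, shows that the exponent has the optimal order above an explicit noise level. As an application, an $\varepsilon$-Nash equilibrium of an $n\times n$ game with payoffs in $[0,1]$ and Gaussian action costs is found, with high probability, at cost $\exp(O(\sqrt{n\log n}/\sigma))\operatorname{poly}(n,\log(1/\varepsilon))$.

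**Keywords:** inverse mixed quasi-variational inequality; smoothed analysis; Gaussian width; residual function; Nash equilibrium

## 1 Introduction

Inverse variational inequalities describe control problems in which an equilibrium state has to be steered into a given set. They were studied by He and Liu [1], with a convex term by Li *et al.* [2], and with a moving set by Aussel *et al.* [3]. Li and Zou [4] combined these models in the problem of finding $x$ in a Hilbert space $H$ with $Ax\in K(x)$ and

$$\langle g(x),y-Ax\rangle+f(y)-f(Ax)\ge0,\quad\forall y\in K(x).\tag{1.1}$$

(We absorb their factor $\rho$ into $f$.) They obtained existence, uniqueness and error bounds, assuming that the generalized $f$-projection of Wu and Huang [5] onto $K(x)$ is Lipschitz in $x$ with a small constant.

A hypothesis of this kind underlies the contraction theory of quasi-variational inequalities [3, 6], but it is restrictive. Wachsmuth [7] showed that it fails for simple obstacle problems. The sufficient condition $\mathcal H[K(x),K(y)]\le\gamma\|x-y\|^2$ in [4, Theorem 3.1] forces $K$ to be constant, as one sees by subdividing the segment $[x,y]$. The recent method of Jardim *et al.* [8] relies on calmness assumptions instead. It is therefore natural to ask what a solution costs when no such hypothesis is made and the coupling is not small.

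We consider the following problem, denoted by IMQVI$(a)$: find $x\in H$ with $\Phi(m(x)+a,Ax)<\infty$ and

$$\langle g(x),y-Ax\rangle+\Phi\big(m(x)+a,y\big)-\Phi\big(m(x)+a,Ax\big)\ge0,\quad\forall y\in H.\tag{1.2}$$

Here $\Phi$ is convex on $R^d\times H$, the map $m:H\to R^d$ is Lipschitz, and $a\in R^d$. This includes (1.1) whenever $K(x)=\mathcal K(m(x)+a)$ and $\mathcal K$ has a closed convex graph, for instance for translated sets and for convex constraints with a variable right-hand side. It also includes Brouwer's problem for Lipschitz maps, whose deterministic worst-case cost grows like a power of $1/\varepsilon$ when $d\ge2$ [9]. Following the smoothed analysis of Spielman and Teng [10], we let the instance be arbitrary and the shift $a$ be random.

The closest earlier work is that of Attias *et al.* [11]. They count the surviving points of a cover, one scale at a time. This gives smoothed bounds $2^{O(d)}\log(1/\varepsilon)$ for variational inequalities on the ball of $R^d$, and $2^{O(n)}\log(1/\varepsilon)$ for games with $n$ actions per player. We show that, for random shifts, the dimension in the exponent can be replaced by the Gaussian width of the multiplier set, scaled by the coupling and the noise level.

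In Section 3 we reduce (1.2), under hypotheses (H1)–(H3) below, to a fixed point problem for a co-coercive map that need not be nonexpansive. Section 4 gives the algorithm and the main result, Theorem 4.2, which holds for every noise density. Its key step is a dimension-free bound on the number of separated approximate fixed points. Section 5 treats special cases, including a subexponential smoothed bound for bimatrix games with Gaussian or uniform action costs. Section 6 proves lower bounds for Gaussian shifts.

## 2 Preliminaries

We write $\|\cdot\|$ for the norm of the real Hilbert space $H$, $|\cdot|$ for the Euclidean norm, and $B(s,r)$ for closed balls in $R^d$. For a closed convex set $C$, the symbols $P_C$, $N_C$ and $h_C$ denote the projection, normal cone and support function. Constants in $O(\cdot)$ are absolute.

**Definition 2.1** We call $(p,x,\lambda)\in R^d\times H\times R^d$ a *KKT triple* if $(\lambda,-g(x))\in\partial\Phi(p,Ax)$. We call $x$ an *$\varepsilon$-solution* of IMQVI$(a)$ if it solves IMQVI$(a')$ for some $a'\in B(a,\varepsilon)$.

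If $(m(x)+a,x,\lambda)$ is a KKT triple, then $x$ solves IMQVI$(a)$. Our hypotheses are as follows.

**(H1)** $g,A:H\to H$ are Lipschitz with constants $\alpha,\beta$, the map $A$ is onto, and $\langle Ax-Ax',g(x)-g(x')\rangle\ge\mu\|x-x'\|^2$ for all $x,x'$, where $\mu>0$.

**(H2)** $\Phi:R^d\times H\to R\cup\{+\infty\}$ is proper, convex and lower semicontinuous, and $m$ is $k$-Lipschitz, $k>0$.

**(H3)** There are a compact convex set $D\subset R^d$ and a nonempty set $\Omega\subset R^d$ such that every $p\in m(H)+\Omega$ belongs to a KKT triple with $\lambda\in\operatorname{int}D$.

Surjectivity of $A$ is automatic if $\dim H<\infty$, by invariance of domain. It is also automatic if $g$ is strongly monotone, as in [4, Theorem 4.1], since $A\circ g^{-1}$ is then Lipschitz and strongly monotone. Throughout, we put

$$\tau=2k^2/\mu .$$

The residual function of [4] becomes

$$e_a(x,\rho)=Ax-\operatorname{prox}_{\rho\Phi(m(x)+a,\cdot)}\big(Ax-\rho g(x)\big),\quad\rho>0.$$

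**Lemma 2.1** *Assume (H1) and (H2).*

(i) *Any two KKT triples satisfy*
$$\mu\|x-x'\|^2\le\langle\lambda-\lambda',p-p'\rangle.\tag{2.1}$$

(ii) *For every proper convex lower semicontinuous $f_0$ on $H$, there is an $x$ with $-g(x)\in\partial f_0(Ax)$.*

*Proof* Part (i) follows from the monotonicity of $\partial\Phi$ and (H1). By (H1), $\|Ax-Ax'\|\ge(\mu/\alpha)\|x-x'\|$, so $g\circ A^{-1}$ is Lipschitz and strongly monotone on $H$. Thus $y\mapsto\operatorname{prox}_{\rho f_0}(y-\rho g(A^{-1}y))$ is a contraction for small $\rho$, which gives (ii). □

**Remark 2.1** Two special cases will be used later.

(1) Assume (H1), and let $m$ be $k$-Lipschitz. Let $C\subset H$ be bounded, closed and convex, let $f$ be convex and Lipschitz, and let $c_1,\dots,c_d$ be convex and continuous. Consider (1.1) with
$$K(x)=\{y\in C:\ c_i(y)\le m_i(x)+a_i,\ i=1,\dots,d\}.$$
This is (1.2) with $\Phi(p,y)=f(y)$ if $y\in C$ and $c(y)\le p$, and $\Phi=+\infty$ otherwise. Suppose that, for some $b>0$ and every $x$, some $y\in C$ satisfies $c_i(y)+3b\le m_i(x)$ for all $i$. Choose a finite
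$$\Gamma>\sup\{f(y)-f(Ax)+\langle g(x),y-Ax\rangle:\ y,Ax\in C\},$$
and let $\Omega=[-2b,2b]^d$. For $p\in m(H)+\Omega$, Lemma 2.1(ii) and Slater's theorem give a KKT triple with $\lambda\le0$. The subgradient inequality at $p-(b,\dots,b)$ gives $b\|\lambda\|_1<\Gamma$. Hence (H3) holds with $D=\{\lambda:\|\lambda\|_1\le\Gamma/b\}$.

(2) Let $C\subset R^d$ be compact and convex, and let $F:R^d\to R^d$ be $L$-Lipschitz. Put
$$H=R^d,\quad A=I,\quad g=LI,\quad\Phi(p,y)=h_C(p-Ly),\quad m(x)=Lx-F(x).$$
The KKT triples are given by $x=\lambda=P_C(p/L)$, and (1.2) is the variational inequality
$$a\in F(x)+N_C(x).\tag{2.2}$$
Hypotheses (H1)–(H3) hold with $\mu=L$, $k=2L$, $\tau=8L$, $\Omega=R^d$ and any $D$ whose interior contains $C$. No monotonicity of $F$ is needed.

Let $\xi$ be a standard Gaussian vector, and let $\gamma_\sigma$ be the density of $\sigma\xi$. For a compact convex set $X\subset R^d$ and a Borel probability density $\varphi$, define

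$$w(X)=\mathbb E\max_{u\in X}\langle\xi,u\rangle,\qquad W_\varphi(X)=\int_{R^d}\sup_{u\in X}\varphi(z-u)\,dz.$$

The first quantity is the Gaussian width. The second is the Shtarkov integral of information theory, and for Gaussian $\varphi$ it is a rescaled Wills functional [12–14].

**Lemma 2.2** (i) [12, 13] $W_{\gamma_\sigma}(X)\le\exp(w(X)/\sigma)$.

(ii) *If $\varphi$ is uniform on $[0,\sigma]^d$, then $W_\varphi(X)\le\exp\big(4\sqrt{d\,w(X)/\sigma}\big)$.*

*Proof of* (ii). We may take $\sigma=1$ and $w(X)>0$. Let $\nu$ be Lebesgue measure on $[0,1]$ plus atoms of mass $\eta\sqrt{\pi/2}$ at $0$ and $1$. Since $\mathbb P(\xi_1>t)\le\frac12e^{-t^2/2}$ for $t\ge0$, we have $\nu*\gamma_\eta\ge1$ on $[0,1]$. Thus $\varphi\le\nu^{\otimes d}*\gamma_\eta$, and (i) gives $W_\varphi(X)\le(1+\sqrt{2\pi}\,\eta)^de^{w(X)/\eta}$. Take $\eta=\sqrt{w(X)/d}$. □

## 3 Some properties of the penalized problem

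We freeze the parameter and relax it by a smooth penalty. The construction combines the augmented Lagrangian approach to quasi-variational inequalities [15] with Minty's parametrization [16].

**Lemma 3.1** *Assume (H1)–(H3). For each $q\in R^d$ there is a KKT triple with*
$$q-p-\tau\lambda\in N_D(\lambda).\tag{3.1}$$
*Its components $x=\hat x(q)$ and $\lambda=\hat\lambda(q)$ are unique. The components belonging to $q$ and $q'$ satisfy*
$$\mu\|x-x'\|^2+\tau|\lambda-\lambda'|^2\le\langle\lambda-\lambda',q-q'\rangle.\tag{3.2}$$

*Proof* The convex function $\pi(u)=\max_{\lambda\in D}\{\langle\lambda,u\rangle-\frac\tau2|\lambda|^2\}$ has gradient $P_D(u/\tau)$. By (H3), there is a KKT triple $(p_0,x_0,\lambda_0)$ with $B(\lambda_0,r)\subset D$ for some $r>0$. Then $\pi(u)\ge\langle\lambda_0,u\rangle+r|u|-\text{const}$. Together with the subgradient inequality at $(p_0,Ax_0)$, this gives, for fixed $q$,
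$$\Phi(p,y)+\pi(q-p)\ge r|p|-\|g(x_0)\|\,\|y\|-\text{const}.$$
Hence the minimum in $f_q(y)=\min_p\{\Phi(p,y)+\pi(q-p)\}$ is attained, and $f_q$ is proper, convex and lower semicontinuous.

By Lemma 2.1(ii), $-g(x)\in\partial f_q(Ax)$ for some $x$. Let $p$ attain $f_q(Ax)$. Then $(p,Ax)$ minimizes $\Phi(p',y)+\pi(q-p')+\langle g(x),y\rangle$ over $(p',y)$. Therefore $(p,x,\lambda)$ is a KKT triple for $\lambda=P_D((q-p)/\tau)$, and (3.1) holds. Inequality (3.2) follows from (2.1) and the monotonicity of $N_D$, and it implies uniqueness. □

By a *subproblem* we mean the computation of $\hat x(q)$ and $\hat\lambda(q)$, followed by one evaluation of $m$. It is a strongly monotone inverse mixed variational inequality with the fixed convex term $f_q$. In Remark 2.1(2), it consists of the projection $\hat x(q)=\hat\lambda(q)=P_C(q/(9L))$ and one evaluation of $F$.

**Theorem 3.1** *Assume (H1)–(H3). For each $s\in R^d$, the map $q\mapsto s+m(\hat x(q))$ is a contraction with ratio at most $1/2$. At its fixed point $q$, put $x(s)=\hat x(q)$ and $U(s)=\tau\hat\lambda(q)\in\tau D$. Then:*

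(i) *for all $s,s'$,*
$$\langle U(s)-U(s'),s-s'\rangle\ge\tfrac78|U(s)-U(s')|^2,\tag{3.3}$$
*and so $U$ is $\frac87$-Lipschitz;*

(ii) *if $a'=s-U(s)$ belongs to $\Omega$, then $x(s)$ solves IMQVI$(a')$, and for every $a\in\Omega$ and $\rho>0$,*
$$\|e_a(x(s),\rho)\|\le(2\beta+\rho\alpha)\sqrt{|a-a'|\operatorname{diam}(D)/\mu}.\tag{3.4}$$

*Proof* By (3.2), $\mu\|x-x'\|^2\le|q-q'|^2/(4\tau)$. Thus $k\|x-x'\|\le|q-q'|/\sqrt8$, which gives the contraction property.

For two fixed points, $q-q'=s-s'+m(x)-m(x')$. Insert this in (3.2) and use
$$k|\lambda-\lambda'|\,\|x-x'\|\le\tfrac\tau8|\lambda-\lambda'|^2+\mu\|x-x'\|^2.$$
We obtain $\frac78\tau|\lambda-\lambda'|^2\le\langle\lambda-\lambda',s-s'\rangle$, which is (3.3).

For (ii), let $(p,x,\lambda)$ be the triple of Lemma 3.1 at the fixed point, and put $p'=m(x)+a'=q-\tau\lambda$. By (3.1), $p'-p\in N_D(\lambda)$. Hypothesis (H3) supplies a KKT triple $(p',x',\lambda')$ with $\lambda'\in D$, and (2.1) yields
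$$\mu\|x'-x\|^2\le\langle\lambda'-\lambda,p'-p\rangle\le0.$$
Hence $x'=x$, and $x$ solves IMQVI$(a')$.

Finally, take a KKT triple $(m(x)+a,\bar x,\bar\lambda)$ with $\bar\lambda\in D$. By (2.1), $\mu\|x-\bar x\|^2\le|a-a'|\operatorname{diam}D$. The nonexpansive proximal map in the definition of $e_a(x,\rho)$ sends $A\bar x-\rho g(\bar x)$ to $A\bar x$. Hence $\|e_a(x,\rho)\|\le(2\beta+\rho\alpha)\|x-\bar x\|$, and (3.4) follows. □

**Remark 3.1** The fixed point need not be computed exactly. Iterate $q_{j+1}=s+m(\hat x(q_j))$ and put $s'=q_j-m(\hat x(q_j))$. Then $q_j$ is the exact fixed point for $s'$, so $x(s')$ and $U(s')$ are known exactly, and
$$|s'-s|=|q_j-q_{j+1}|\le2^{-j}|q_0-q_1|.$$

## 4 The algorithm and its complexity for IMQVI

Let $V$ be a compact convex set containing the range of $U$. One can always take $V=\tau D$. By Theorem 3.1, it suffices to find an approximate fixed point of $v\mapsto U(a+v)$ in $V$. Each new trial point will be the midpoint of two earlier values of $U$.

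**Algorithm 4.1** Given $a$ and $\varepsilon>0$, put $\delta=\varepsilon/150$ and fix $v_1\in V$. In round $t=1,2,\dots$ do the following.

*Step 1.* By Remark 3.1, compute $s_t\in B(a+v_t,\delta)$ and $u_t=U(s_t)$. Start from the point $q$ belonging to $s_{t-1}$, or from $q=0$ if $t=1$.

*Step 2.* If $|s_t-u_t-a|\le\varepsilon$, stop and return $x(s_t)$.

*Step 3.* Take the lexicographically first pair $i\le j\le t$ for which $v=(u_i+u_j)/2$ satisfies
$$\max\{|v-v_i|,|v-v_j|\}\le11\min_{l\le t}|v-v_l|.\tag{4.1}$$
Put $v_{t+1}=v$ and $r_{t+1}=\min_{l\le t}|v-v_l|$.

The next proof uses Maurey's sampling argument [17], which is familiar in equilibrium computation from [18].

**Lemma 4.1** *A pair satisfying (4.1) exists whenever Step 3 is reached. If the algorithm does not stop in a round $t\ge2$, then $r_t>10\delta$ and*
$$v_t\in\operatorname{conv}U\big(B(a+v_t,11r_t+\delta)\big).\tag{4.2}$$

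*Proof* In each round $i$ without stopping, $|u_i-v_i|>149\delta$.

For $v\in V$, let $I(v)$ be the set of indices $i\le t$ minimizing $|v-v_i|$. The map $v\mapsto\operatorname{conv}\{u_i:i\in I(v)\}$ has a closed graph. By Kakutani's theorem it has a fixed point $\bar v=\sum_{i\in I(\bar v)}\theta_iu_i$, with convex weights $\theta_i$. Let $r=\min_i|\bar v-v_i|$.

For $i\in I(\bar v)$, the point $u_i$ lies within $\frac87(r+\delta)$ of $U(a+\bar v)$, and hence so does $\bar v$. Therefore
$$149\delta<|u_i-v_i|\le\tfrac{16}7(r+\delta)+r,$$
which gives $r>40\delta$. Draw $i$ and $j$ independently with the weights $\theta$. Then
$$\mathbb E\Big|\frac{u_i+u_j}2-\bar v\Big|^2\le\frac12\Big(\frac87\cdot\frac{41}{40}r\Big)^2<\Big(\frac56r\Big)^2.$$
So some midpoint $v$ lies within $\frac56r$ of $\bar v$. For this $v$, the maximum in (4.1) is at most $\frac{11}6r$ and the minimum is at least $\frac16r$.

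Now let $(i,j)$ be the pair defining $v_t$. By (4.1), both $s_i$ and $s_j$ lie in $B(a+v_t,11r_t+\delta)$, which proves (4.2). It follows that $149\delta<|u_t-v_t|\le\frac87(11r_t+2\delta)$, and so $r_t>10\delta$. □

Thus trial points with comparable $r_t$ are separated approximate fixed points at that scale. Counting them by disjoint balls would lose a factor exponential in $d$. Instead we use (3.3), which makes the error additive in squared distances. A Gaussian kernel absorbs such an error at a cost independent of $d$.

**Theorem 4.1** *Let $U:R^d\to V$ satisfy (3.3). Let $r>0$, $N\ge2$, $0<\theta<1$ and $\kappa=1300/\theta$. For each $a\in R^d$, let $E(a)$ be a set of at most $N$ points, depending measurably on $a$, with mutual distances greater than $r$. Suppose that*
$$v\in\operatorname{conv}U\big(B(a+v,23r)\big),\quad\forall v\in E(a).$$
*Then, for every Borel probability density $\varphi$,*
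$$\int\#E(a)\,\varphi(a)\,da\le2N^\theta\,W_\varphi(\kappa V).$$

*Proof* Fix $z\in R^d$. By Brouwer's theorem there is an $s_0$ with $s_0=z-(\kappa-1)U(s_0)$. Put $v_0=U(s_0)$ and $a_0=s_0-v_0=z-\kappa v_0$.

Let $v\in E(a)$. For $s\in B(a+v,23r)$, inequality (3.3) gives
$$\langle U(s)-v_0,a+v-s_0\rangle\ge\tfrac78|U(s)-v_0|^2-23r|U(s)-v_0|\ge-160r^2.$$
The left side is affine in $U(s)$, so we may replace $U(s)$ by $v$. This yields
$$\langle v-v_0,a-a_0\rangle\ge-|v-v_0|^2-160r^2.$$
Since $a+\kappa v-z=(a-a_0)+\kappa(v-v_0)$, we get
$$|a+\kappa v-z|^2\ge|a-a_0|^2+\kappa(\kappa-2)|v-v_0|^2-320\kappa r^2.\tag{4.3}$$

Choose $\eta>0$ by $\eta^2=\kappa(\kappa-2)r^2/(8\ln N)$. Then
$$160\kappa r^2/\eta^2=1280\ln N/(\kappa-2)\le\theta\ln N.$$
At most one point of $E(a)$ lies in $B(v_0,r/2)$. Hence (4.3) implies
$$\sum_{v\in E(a)}\gamma_\eta(a+\kappa v-z)\le N^\theta\Big(1+Ne^{-\kappa(\kappa-2)r^2/(8\eta^2)}\Big)\gamma_\eta(a-a_0)=2N^\theta\gamma_\eta(a-a_0).$$
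Let $\bar\varphi=\sup_{u\in\kappa V}\varphi(\cdot-u)$. Multiplying by $\varphi(a)$ and integrating in $a$, we obtain
$$\int\sum_{v\in E(a)}\gamma_\eta(a+\kappa v-z)\,\varphi(a)\,da\le2N^\theta(\varphi*\gamma_\eta)(z-\kappa v_0)\le2N^\theta(\bar\varphi*\gamma_\eta)(z).$$
Integration in $z$ gives the result. □

**Theorem 4.2** *Assume (H1)–(H3), and put $J=\lceil\log_2(2+15\operatorname{diam}(V)/\varepsilon)\rceil$.*

(i) *For every $a$, Algorithm 4.1 stops after a finite number $T$ of rounds. If $B(a,\varepsilon)\subset\Omega$, its output $x$ is an $\varepsilon$-solution of IMQVI$(a)$, and*
$$\|e_a(x,\rho)\|\le(2\beta+\rho\alpha)\sqrt{\varepsilon\operatorname{diam}(D)/\mu}.$$

(ii) *The algorithm solves $O(JT+\log(2+R_0/\varepsilon))$ subproblems, where $R_0=|a+v_1+m(\hat x(0))|$. Step 3 takes $O(dT^4)$ arithmetic operations in total.*

(iii) *If $a$ has density $\varphi$, then for every $0<\theta<1$ and every integer $N\ge2$,*
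$$\mathbb P(T\ge N+2)\le2J\,N^{\theta-1}\,W_\varphi(1300V/\theta).\tag{4.4}$$
*In particular, if $a\sim N(0,\sigma^2I)$, $V=\tau D$ and $0<\zeta<1$, then with probability at least $1-\zeta$,*
$$T\le2+\Big(\frac{2J}\zeta\Big)^2\exp\Big(\frac{5200\,\tau\,w(D)}\sigma\Big).\tag{4.5}$$

*Proof* By Lemma 4.1, every round $t\ge2$ without stopping has $\varepsilon/15<r_t\le\operatorname{diam}V$. Divide these rounds into $J$ classes, the $j$th being defined by $r<r_t\le2r$ with $r=2^{-j}\operatorname{diam}V$. The trial points in this class are more than $r$ apart, so the class is finite. Hence $T<\infty$. The rest of (i) is Theorem 3.1(ii).

In Remark 3.1 we have $|q_0-q_1|=R_0$ in the first round and $|q_0-q_1|\le\delta+\operatorname{diam}V$ afterwards. Step 3 compares $O(t^2)$ midpoints with $t$ points. This proves (ii).

Let $E_j(a)$ consist of the first $N$ trial points in class $j$, or all of them if there are fewer. These points are Borel functions of $a$, since $\hat x$, $\hat\lambda$ and $m$ are continuous. In class $j$ we have $11r_t+\delta\le23r$, so (4.2) allows us to apply Theorem 4.1 to $E_j$. If $T\ge N+2$, then $\sum_j\#E_j(a)\ge N$, and Markov's inequality gives (4.4). For (4.5), take $\theta=1/2$ and use Lemma 2.2(i). □

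**Remark 4.1** The algorithm does not use $\varphi$, and no smallness of $k$ is required. Solutions need not be unique under (H1)–(H3). The guarantee concerns the backward error and the residual, not the distance to an exact solution. The numerical constants have not been optimized.

## 5 Complexity bounds for special cases

For comparison, we recall two results of Attias *et al.*

**Theorem AD1** (Theorem 1.13 of [11]) *Let $F$ be a random map on $B(0,1)\subset R^d$ that is bounded by $L_0$ and $L_1$-Lipschitz, and let each $F(x)$ have density at most $P$. Then an $\varepsilon$-approximate solution of its variational inequality can be found in expected time $c^dP\operatorname{vol}(B(0,1))(1+\log(1/\varepsilon))$, where $c=O((1+L_0)(1+L_1))$.*

**Theorem AD2** (Theorem 1.19 of [11], for two players) *Suppose that, at every mixed profile of a random $n\times n$ game, the vector of action payoffs lies in $[0,1]^{2n}$ and has density at most $M^{2n}$. Then an $\varepsilon$-Nash equilibrium can be found with $O(M)^{2n}(1+\log(1/\varepsilon))$ expected evaluations of that vector.*

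We begin with problem (1.1) under $d$ moving constraints.

**Theorem 5.1** *In the setting of Remark 2.1(1), let $\varepsilon\le b$ and $a\sim N(0,\sigma^2I)$ with $\sigma=b/(2\sqrt{\ln2d})$. With probability at least $1-\zeta-1/(2d)$, Algorithm 4.1 returns an $\varepsilon$-solution within*
$$2+(2J/\zeta)^2(2d)^{O(k^2\Gamma/(\mu b^2))}$$
*rounds.*

*Proof* We have $w(D)\le(\Gamma/b)\sqrt{2\ln2d}$ and $\mathbb P(\|a\|_\infty>b)\le1/(2d)$. If $\|a\|_\infty\le b$, then $B(a,\varepsilon)\subset\Omega$. Apply Theorem 4.2. □

For each fixed value of $k^2\Gamma/(\mu b^2)$, however large, this bound is polynomial in $d$ and $\log(1/\varepsilon)$, in any Hilbert space.

In Remark 2.1(2) we may take $V=8LC$, and Theorem 4.2 gives the following result.

**Theorem 5.2** *Let $C\subset R^d$ be compact and convex, let $F$ be $L$-Lipschitz, and let $a\sim N(0,\sigma^2I)$. With probability at least $1-\zeta$, Algorithm 4.1 returns an $\varepsilon$-solution of (2.2) within $2+(2J/\zeta)^2\exp(O(Lw(C)/\sigma))$ rounds. Each round after the first uses $O(J)$ projections onto $C$ and evaluations of $F$.*

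Since (4.4) holds for every density, we are free to change the scalar product. This leads to a bound for games.

**Theorem 5.3** *Let $n\ge2$, $0<\sigma\le1$ and $0<\varepsilon,\zeta<1/2$, and fix $M_1,M_2\in[0,1]^{n\times n}$. At a mixed profile $(z_1,z_2)$, let player $i$ receive $z_1^TM_iz_2+\langle a_i,z_i\rangle$, where $a=(a_1,a_2)\in R^{2n}$ is random. With probability at least $1-\zeta$, an $\varepsilon$-Nash equilibrium is found using three matrix square roots and*
$$e^{O(\chi)}\operatorname{poly}\big(n,\log(1/\varepsilon),1/\zeta\big)$$
*arithmetic operations and strictly convex quadratic programs. Here*

(i) $\chi=\sqrt{n\ln n}/\sigma$ *if $a\sim N(0,\sigma^2I)$;*

(ii) $\chi=n^{3/4}(\ln n)^{1/4}/\sqrt\sigma$ *if $a$ is uniform on $[0,\sigma]^{2n}$.*

*Proof* Let $C$ be the product of the two simplices, and put
$$G=-\begin{pmatrix}0&M_1\\M_2^T&0\end{pmatrix},\qquad S=I+(G^TG)^{1/2}+(GG^T)^{1/2}.$$
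The equilibria are the solutions of $a\in Gz+N_C(z)$. The singular value decomposition and the Cauchy–Schwarz inequality give $\langle Gu,v\rangle^2\le\langle Su,u\rangle\langle Sv,v\rangle$. Hence $F=S^{-1/2}GS^{-1/2}$ has norm at most $1$. In the variable $x=S^{1/2}z$, the problem is
$$S^{-1/2}a\in Fx+N_{S^{1/2}C}(x).$$
Apply Theorem 4.2 to it, with $L=1$, $V=8S^{1/2}C$ and $\theta=1/2$. Each subproblem is a projection onto a polytope. If $\varphi$ and $\tilde\varphi$ are the densities of $a$ and $S^{-1/2}a$, a change of variables gives
$$W_{\tilde\varphi}(2600V)=W_\varphi(20800\,SC).$$

The rows and columns of $G$ have length at most $\sqrt n$, so the columns of $S$ have length at most $1+2\sqrt n$. The set $SC$ is the sum of two convex hulls of $n$ such columns. Thus
$$w(SC)\le2(1+2\sqrt n)\sqrt{2\ln n},$$
and Lemma 2.2 bounds $W_\varphi(20800\,SC)$ by $e^{O(\chi)}$ in both cases.

Since $\|S\|\le2n+1$, the tolerance $\varepsilon/(2\sqrt{2n+1})$ produces an exact equilibrium for some $a'\in B(a,\varepsilon/2)$. This is an $\varepsilon$-Nash equilibrium for $a$. Finally, $\operatorname{diam}V$ is polynomial in $n$, and $R_0$ is polynomial in $n/\zeta$ with probability at least $1-\zeta/2$. Use (4.4) with failure probability $\zeta/2$. □

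**Remark 5.1** On the unit ball, with $L=O(1)$, Theorem 5.2 gives the factor $2^{O(d)}$ of Theorem AD1 when $\sigma=d^{-1/2}$, and a subexponential factor when $\sigma\sqrt d\to\infty$. On the simplex it gives $\exp(O(\sqrt{\ln d}/\sigma))$. For fixed $\sigma$, Theorem 5.3 replaces the factor $2^{O(n)}$ of Theorem AD2 by a subexponential one. On the other hand, the results of [11] hold in expectation, for more general perturbations, and for any fixed number of players. The hardness result of [19] concerns a different model, in which the entries of $M_1$ and $M_2$ are perturbed independently.

## 6 Lower bounds for IMQVI

We now show that exponential dependence on the Gaussian width is necessary for the class (1.2), whatever the shape of $D$, once the noise is above an explicit level. We use the following result of Rubinstein.

**Theorem R** (Theorem 3.2 and Corollary 4.4 of [20]) *There are constants $L_0,c_0>0$ and $0<\varepsilon_0\le1$ such that, for all large $n$, the following holds. Suppose a randomized algorithm finds, for every $L_0$-Lipschitz map $S:[0,1]^n\to[0,1]^n$ and with probability at least $2/3$, a point $y$ with $|S(y)-y|\le\varepsilon_0\sqrt n$. Then it needs at least $2^{c_0n}$ evaluations of $S$ in the worst case.*

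For a compact convex set $X\ni0$, put
$$\omega(X)=\mathbb E\max_{u\in X}\big\{\langle\xi,u\rangle-\tfrac12|u|^2\big\}.$$
This quantity increases with $X$ and satisfies $\omega(tX)\ge t\,\omega(X)$ for $0<t\le1$.

**Theorem 6.1** *There are absolute constants $c,C_0>0$ with the following property. Let $\tau,\sigma>0$ and $M\ge\max\{d,2\}$. Let $D\subset R^d$ be a convex body with*
$$B(0,1/M)\subset\tau D/\sigma\subset B(0,M),\qquad\omega:=\omega(\tau D/\sigma)\ge C_0,$$
*and put $\varepsilon=\sigma M^{-C_0d^2}$. Then there are $A,g,\Phi,k$, with $H=R^d$ and $2k^2/\mu=\tau$, such that:*

(i) *(H1)–(H3) hold with $\Omega=R^d$ for every $k$-Lipschitz $m$;*

(ii) *if a randomized algorithm uses at most $N$ evaluations of $m$ and, for every $k$-Lipschitz $m$ with $|m(0)|\le\sigma$, returns an $\varepsilon$-solution with probability at least $1/2$ when $a\sim N(0,\sigma^2I)$, then $N\ge e^{c\omega}$.*

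*Proof* We use Remark 2.1(2) with $L=\tau/8$ and a polytope $C\subset\operatorname{int}D$, so that (i) holds. After rescaling, $\tau=\sigma=1$. We must then show that (2.2) is hard for $\frac18$-Lipschitz maps $F$ with $|F(0)|\le1$. The plan is to place a small periodic copy of a hard Brouwer problem on every face of $C$ of large dimension.

*Step 1: a periodic hard map.* Let $\Lambda(u)=\operatorname{dist}(u,2\mathbb Z)$. Fix an increasing bi-Lipschitz map $Q:R\to R$ with $Q(0)=0$ and $Q(u+2)=Q(u)+2$, such that $\Lambda(Q(u))^2$ has mean at most $\varepsilon_0^2/40$ over a period. A piecewise linear map that is nearly flat on most of $[0,2]$ will do. Let $L_1\ge1$ be a Lipschitz constant for both $Q$ and $Q^{-1}$. We apply $\Lambda$ and $Q$ to vectors coordinatewise.

For $n\le d$, a map $S$ as in Theorem R and $\vartheta\in[0,2]^n$, put
$$\psi(v)=Q^{-1}\big(v-S(\Lambda(v))\big)-\vartheta-v,\quad v\in R^n.$$
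Then $|\psi|\le5\sqrt n\le5M$, and $\psi$ is Lipschitz with the absolute constant $L_2=L_1(1+L_0)+1$. Put $\eta=1/(8(L_2+2))$.

*Step 2: the polytope.* Let $\ell=1/(4M^2)$ and $C=\operatorname{conv}(\ell\mathbb Z^d\cap\frac34D)$. Lattice cubes have diameter at most $1/(4M)$, so $\frac12D\subset C\subset\frac34D$. The polytope has $M^{O(d)}$ vertices, and hence $M^{O(d^2)}$ faces, among which we count $C$ itself.

For a facet $Z$, let $\delta_Z$ be the signed distance to its hyperplane, nonnegative on $C$. By Hadamard's inequality, this hyperplane has an integer normal of length $M^{O(d)}$. Thus the values of $\delta_Z$ at vertices are integer multiples of some $\ell_Z\ge M^{-O(d)}$. For $r>0$, define the core of a face $G$ by
$$G^\circ=\{x\in G:\ \delta_Z(x)\ge4r\text{ for every facet }Z\not\supset G\}.$$
Cores of distinct faces are at least $4r$ apart, since some facet contains exactly one of the two faces.

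Let $x_0=P_C(a/\eta)$, and let $G_a$ be the face containing $x_0$ in its relative interior. Then $x_0$ is the projection of $a/\eta$ onto $\operatorname{aff}G_a$. For fixed $G$ and $Z\not\supset G$, the affine function $a\mapsto\delta_Z(P_{\operatorname{aff}G}(a/\eta))$ either is a constant at least $\ell_Z$, or has a gradient of length at least $\ell_Z/(2M)$. A union bound over the pairs $(G,Z)$ therefore gives an $r$ with $M^{-O(d^2)}\le r\le1$ and
$$\mathbb P(x_0\notin G_a^\circ)\le0.1.\tag{6.1}$$

*Step 3: the dimension of $G_a$.* Put $\Pi(a)=P_{\eta C}(a)=\eta x_0$ and $Y=\langle a,\Pi\rangle-\frac12|\Pi|^2$. Then $\nabla Y=\Pi$, and $\omega':=\mathbb EY=\omega(\eta C)\ge\eta\omega/2$. Since $0\in C$, we have $|\Pi|^2\le\langle a,\Pi\rangle$, and so $Y\le\langle a,\Pi\rangle\le2Y$.

Almost everywhere, the derivative $\Pi'$ is an orthogonal projection of rank $\dim G_a$. Gaussian integration by parts gives $\mathbb E\dim G_a=\mathbb E\langle a,\Pi\rangle\le2\omega'$. The second-order Stein identity [21] and the Gaussian Poincaré inequality [22] give
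$$\mathbb E\big(\langle a,\Pi\rangle-\operatorname{div}\Pi\big)^2=\mathbb E|\Pi|^2+\mathbb E\operatorname{tr}\big((\Pi')^2\big)\le4\omega',\qquad\operatorname{Var}Y\le\mathbb E|\Pi|^2\le2\omega'.$$
Put $n=\lfloor\omega'/2\rfloor\le d$. By Chebyshev's inequality, if $C_0$ is large,
$$\mathbb P(\dim G_a<n)\le96/\omega'\le0.1.\tag{6.2}$$

*Step 4: the operator.* For each face $G$ of dimension at least $n$ with nonempty core, choose a linear isometry $O_G$ from $R^n$ into the direction space of $G$, and put
$$\chi_G(x)=\min\{1,(2-\operatorname{dist}(x,G^\circ)/r)_+\}.$$
With $t=r/(10M)$, define
$$F(x)=\eta\big(x+b(x)\big),\qquad b(x)=t\sum_G\chi_G(x)\,O_G\,\psi(O_G^Tx/t).$$
The open sets $\{\chi_G>0\}$ are disjoint. Hence $|b|\le r/2$, and $b$ is Lipschitz with constant $L_2+5Mt/r\le L_2+1$. Thus $F$ is $\frac18$-Lipschitz and $|F(0)|\le1$. One evaluation of $F$ requires at most one evaluation of $S$.

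*Step 5: the reduction.* Given $S$, draw $a$ and an independent uniform $\vartheta\in[0,2]^n$, and run the algorithm on $F$. Suppose that $G=G_a$ has dimension at least $n$, that $x_0\in G^\circ$, and that the output $x$ solves (2.2) for some $a'\in B(a,\varepsilon)$. For large $C_0$ we have $\varepsilon\le\eta t\varepsilon_0/(2L_1)$.

Since $x=P_C(a'/\eta-b(x))$, we have $|x-x_0|\le\varepsilon/\eta+r/2\le r$. So $\chi_G(x)=1$, and every facet through $x$ contains $G$. Consequently $O_G^T$ annihilates $N_C(x)$, and $O_G^Ta'=O_G^TF(x)$. With $v=O_G^Tx/t$ and $y=\Lambda(v)$, this reads
$$v=S(y)+Q\big(O_G^Ta'/(\eta t)+\vartheta\big).$$
Now $\Lambda(S(y))=S(y)$, and $|\Lambda(u+u')-\Lambda(u)|\le\Lambda(u')$ for real $u,u'$. Hence
$$|y-S(y)|\le\Big|\Lambda\Big(Q\big(O_G^Ta/(\eta t)+\vartheta\big)\Big)\Big|+\frac{\varepsilon_0}2.$$
Given $a$, the argument of $Q$ is uniform modulo $2\mathbb Z^n$. By Markov's inequality, the first term exceeds $\varepsilon_0\sqrt n/2$ with probability at most $0.1$.

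Together with (6.1) and (6.2), this shows that $|y-S(y)|\le\varepsilon_0\sqrt n$ with probability at least $0.5-0.3=0.2$. Five independent runs, each checked by one further evaluation of $S$, succeed with probability greater than $2/3$. Theorem R gives $5(N+1)\ge2^{c_0n}$. Since $n\ge\eta\omega/4-1$, part (ii) follows. □

The next theorem compares this bound with Theorem 4.2.

**Theorem 6.2** *In the setting of Theorem 6.1, let $R_D=\max_{\lambda\in D}|\lambda|$ and $W=W_{\gamma_\sigma}(2600\tau D)$.*

(i) *If $\sigma\ge\tau R_D^2/w(D)$, then $\omega\ge\tau w(D)/(2\sigma)$, while $\ln W\le2600\,\tau w(D)/\sigma$.*

(ii) *If $D=-D$, then $\ln W=O(\omega\ln M)$, without the restriction on $\sigma$ in (i).*

*Proof* Part (i) follows from $\omega\ge\tau w(D)/\sigma-\frac12(\tau R_D/\sigma)^2$ and Lemma 2.2(i).

For (ii) we use a covering argument of the kind in [14]. Put $X=2600\tau D/\sigma$ and $\omega_1=\omega(X)$, so that $\omega\le\omega_1\le2600\omega$. Let $r_0=\sqrt{\omega_1}\ge1$. By the definition of $\omega_1$, we have $w(X\cap B(0,r_0))\le\frac32\omega_1$. For $z\in X$ and $r\ge r_0$, symmetry and convexity give
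$$(X-z)\cap B(0,r)\subset\frac{2r}{r_0}\big(X\cap B(0,r_0)\big).$$
Thus $w(X\cap B(z,r))\le3r\sqrt{\omega_1}$.

Sudakov's inequality [22] states that a set containing $N$ points at mutual distances at least $r/2$ has width at least a constant times $r\sqrt{\ln N}$. Hence $X\cap B(z,r)$ is covered by $e^{O(\omega_1)}$ balls of radius $r/2$ centered in $X$. After $O(\ln M)$ halvings, $X$ is covered by $e^{O(\omega_1\ln M)}$ sets $X\cap B(z,r_0)$. Each has $W_{\gamma_1}\le e^{3\omega_1}$ by Lemma 2.2(i). Since $W=W_{\gamma_1}(X)$ is at most the sum of these values, (ii) follows. □

**Remark 6.1** For the instances and the accuracy in Theorem 6.1, both $J$ and, with high probability, $\log(2+R_0/\varepsilon)$ are $O(d^2\log M)$. Under the hypotheses of Theorem 6.2(i), the number of evaluations of $m$ that is necessary and sufficient for success with probability $1/2$ is therefore
$$\exp\Big(\Theta\Big(\frac{k^2w(D)}{\mu\sigma}\Big)\Big),$$
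up to factors polynomial in $d\log M$. For smaller noise and symmetric $D$, the exponents in the two bounds differ by a factor $O(\log M)$, and we do not close this gap. The hard instances have a moving mixed term, so the lower bound is proved for the class (1.2), and not for its subclass with fixed $f$.

## References

1. He, XZ, Liu, HX: Inverse variational inequalities with projection-based solution methods. Eur. J. Oper. Res. **208**, 12-18 (2011)
2. Li, X, Li, XS, Huang, NJ: A generalized f-projection algorithm for inverse mixed variational inequalities. Optim. Lett. **8**, 1063-1076 (2014)
3. Aussel, D, Gupta, R, Mehra, A: Gap functions and error bounds for inverse quasi-variational inequality problems. J. Math. Anal. Appl. **407**, 270-280 (2013)
4. Li, X, Zou, YZ: Existence result and error bounds for a new class of inverse mixed quasi-variational inequalities. J. Inequal. Appl. **2016**, 42 (2016)
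5. Wu, KQ, Huang, NJ: The generalised f-projection operator with an application. Bull. Aust. Math. Soc. **73**, 307-317 (2006)
6. Nesterov, Y, Scrimali, L: Solving strongly monotone variational and quasi-variational inequalities. Discrete Contin. Dyn. Syst. **31**, 1383-1396 (2011)
7. Wachsmuth, G: Elliptic quasi-variational inequalities under a smallness assumption: uniqueness, differential stability and optimal control. arXiv:1909.02934 (2019)
8. Jardim, M, Sagastizábal, C, Solodov, M: Solving quasi-variational inequalities using the progressive decoupling of linkages. arXiv:2608.27694 (2026)
9. Hirsch, MD, Papadimitriou, CH, Vavasis, SA: Exponential lower bounds for finding Brouwer fixed points. J. Complex. **5**, 379-416 (1989)
10. Spielman, DA, Teng, SH: Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. J. ACM **51**, 385-463 (2004)
11. Attias, I, Dagan, Y, Daskalakis, C, Yao, R, Zampetakis, M: Smoothed analysis of Nash equilibrium and fixed point computation, and efficiency of the homotopy method. arXiv:2501.10884, version of November 2026
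12. McMullen, P: Inequalities between intrinsic volumes. Monatshefte Math. **111**, 47-53 (1991)
13. Vitale, RA: The Wills functional and Gaussian processes. Ann. Probab. **24**, 2172-2178 (1996)
14. Mourtada, J: Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279 (2023)
15. Pang, JS, Fukushima, M: Quasi-variational inequalities, generalized Nash equilibria, and multi-leader-follower games. Comput. Manag. Sci. **2**, 21-56 (2005)
16. Minty, GJ: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341-346 (1962)
17. Pisier, G: Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle 1980-1981, exposé 5 (in French)
18. Lipton, RJ, Markakis, E, Mehta, A: Playing large games using simple strategies. In: Proceedings of the 4th ACM Conference on Electronic Commerce, pp. 36-41 (2003)
19. Boodaghians, S, Brakensiek, J, Hopkins, SB, Rubinstein, A: Smoothed complexity of 2-player Nash equilibria. arXiv:2007.10857 (2020)
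20. Rubinstein, A: Settling the complexity of computing approximate two-player Nash equilibria. Full version, arXiv:1606.04550 (2016)
21. Bellec, PC, Zhang, CH: Second-order Stein: SURE for SURE and other applications in high-dimensional inference. Ann. Stat. **49**, 1864-1903 (2021)
22. Boucheron, S, Lugosi, G, Massart, P: Concentration Inequalities. Oxford University Press, Oxford (2013)
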